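# How many players should randomize? The communication complexity of exact Nash equilibrium in random games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hart and Mansour showed that in a random $n$-person binary-action game with private payoffs, a *pure* Nash equilibrium procedure transmits $\Omega(2^n)$ bits on average. We ask how much is saved by letting some players randomize, and how many of them should do so. For the same distribution of games we show that: (1) reaching an equilibrium with at most $(2-\epsilon)n/\log n$ randomizing players takes exponentially many bits; (2) reaching one with any larger number $k$ of randomizing players takes at least $2^{k-o(k)}$ bits; and (3) any given $(2+\epsilon)n/\log n$ players can, with high probability, complete given pure actions of all the others to an equilibrium. It follows that the expected communication complexity of reaching an exact Nash equilibrium is $2^{(2+o(1))n/\log n}$, which is neither polynomial nor exponential.

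## 1. Introduction

Players who know only their own payoffs must communicate in order to reach an equilibrium. Hart and Mansour (2010) proved that the number of bits required is exponential in the number of players $n$ in three cases: pure equilibria in the worst case, pure equilibria in a Bayesian setting, and mixed equilibria in the worst case. In their Bayesian setting, every best reply is decided by a fair coin.

The fourth case, mixed equilibria in the Bayesian setting, escapes their arguments. Their Bayesian bound measures the cost of establishing that there is *no* pure equilibrium, and their mixed bound uses games designed to have a *unique* equilibrium. Later lower bounds, which extend to approximate equilibria (Babichenko and Rubinstein, 2022; Göös and Rubinstein, 2018), also use specially designed games. Work on finding equilibria in random games has concentrated on two players (Bárány et al., 2007; Collevecchio et al., 2025) and on pure equilibria (Amiet et al., 2021). For the fourth case we know of no published bound other than the $n2^n$ bits that suffice to broadcast the game.

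Randomization has two opposite effects here. Each randomizing player doubles the number of payoffs that matter. But he also supplies a continuous parameter, which helps to satisfy the players who do not randomize. We determine where these effects balance. Specifically (logarithms are to base 2):

1. reaching an equilibrium with at most $(2-\epsilon)n/\log n$ randomizing players requires $2^{\Omega(n)}$ bits (Section 4);
2. reaching one with at least $k$ randomizing players requires $2^{k-O(\sqrt{n\log n})}$ bits (Section 5); and
3. for $k\ge(2+\epsilon)n/\log n$, one with $k$ randomizing players is reached with high probability in $n2^k$ bits (Section 6 and Appendix A).

The expected communication complexity is therefore
$$2^{(2+o(1))\,n/\log n}.$$

Informally, the reason is this. The mixed actions of $k$ players offer about $k^{k/2}$ essentially independent chances for an equilibrium, and each satisfies the remaining players with probability about $2^{-n}$. The two quantities cancel at $k\approx 2n/\log n$.

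Our proofs draw on several earlier ideas. For Gaussian payoffs, McLennan (2005) gave a formula for the *expected* number of equilibria with a given support, and second moments of root counts of Gaussian systems were studied by Wschebor (2005) and Subag (2023). We use a second moment to obtain (3) for discrete payoffs. The proof of (1) uses information costs in the manner of Bar-Yossef et al. (2004); see Wang et al. (2023) for the related problem of finding a common element of independent random sets. The proof of (2) takes the swapping method for random matrices (Kahn et al., 1995; Tao and Vu, 2006) from linear subspaces to algebraic varieties. Common roots of random $\pm1$ polynomials in a fixed number of variables were studied by Kozma and Zeitouni (2013).

## 2. Preliminaries

Throughout, $n$ is sufficiently large, $|\cdot|$ applied to a vector is the Euclidean norm, and $C$ denotes an absolute constant that may change from line to line.

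### 2.1. Game-theoretic setting

Each player $i=1,\dots,n$ has actions $0$ and $1$, and $p_i$ is his probability of playing $1$. Under the distribution $\mathbf P$ of Hart and Mansour (2010, Section 4), payoffs lie in $\{0,1\}$ and the *gains*
$$\varepsilon_i(a^{-i})=u_i(1,a^{-i})-u_i(0,a^{-i})$$
are independent uniform signs.

A *face* $F=(K,b)$ consists of all $p$ with $0<p_i<1$ for $i\in K$ and $p_i=b_i\in\{0,1\}$ for $i\notin K$. The members of $K$ are the *insiders*, and the other players are the *outsiders*. There are $3^n$ faces. The *block* $\varepsilon_i^F$ is the vector of those gains $\varepsilon_i(a^{-i})$ in which every outsider $j\ne i$ plays $b_j$. Whether $F$ contains an equilibrium depends only on the $n$ blocks.

We parametrize $F$ by $\theta\in(0,\pi/2)^K$, where $\tan\theta_j=p_j/(1-p_j)$. Put
$$w_i(\theta)=\bigotimes_{j\in K\setminus\{i\}}(\cos\theta_j,\sin\theta_j),\qquad G_i(\theta)=\pm\langle\varepsilon_i^F,w_i(\theta)\rangle,$$
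with the minus sign for outsiders who play $0$. The inner product is a positive multiple of the expected gain of $i$. Hence $\theta$ is a Nash equilibrium if and only if
$$G_i(\theta)=0\ \text{ for } i\in K,\qquad G_i(\theta)\ge0\ \text{ for } i\notin K.\tag{1}$$

The vectors $w_i(\theta)$ and $\partial_jw_i(\theta)$, for $j\in K\setminus\{i\}$, are orthonormal. In particular, $G_i(\theta)$ has variance $1$, and $G_i(\theta)-G_i(\theta')$ has variance at most $|\theta-\theta'|^2$. For $\theta,\theta'\in[0,\pi/2]^K$,
$$0\le\langle w_i(\theta),w_i(\theta')\rangle=\prod_{j\in K\setminus\{i\}}\cos(\theta_j-\theta_j')\le\exp\Big(-\frac12\sum_{j\in K\setminus\{i\}}(\theta_j-\theta'_j)^2\Big).\tag{2}$$

### 2.2. Nash equilibrium procedures

A *procedure* is a binary tree. At each internal node a specified player broadcasts one bit, as a function of his own payoffs. At a leaf, each player $i$ outputs $p_i$ as a function of the leaf and of $u_i$. Computation is free.

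A *mixed Nash equilibrium procedure* is one whose output is always an exact Nash equilibrium. We write $\mathbf E[\mathrm{CC}(\mathrm{MIXED})]$ for the least expected number of bits of such a procedure under $\mathbf P$.

Our lower bounds apply also to procedures that may fail. They bound the probability of success within a given number of bits, and so they extend to stochastic procedures by conditioning on the coins.

The games that pass through a node $v$ form a rectangle $U_1^v\times\dots\times U_n^v$. Thus the players remain independent under the conditional distribution $\mathbf P_v$, and each bit changes the marginal of its sender only. With $2n$ further bits the players can announce which face contains their output; we then say that the leaf *names* this face.

### 2.3. Probabilistic background

We use the following special case of the multivariate Berry–Esseen theorem of Bentkus (2005).

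**Theorem 1.** *Let $\varepsilon$ be a vector of independent uniform signs, and let $d\in\{1,2\}$. Let $y_1,\dots,y_d$ be vectors with coordinates at most $\beta$ in absolute value, whose Gram matrix $\Sigma$ has smallest eigenvalue $\sigma^2>0$. On every convex set, the law of $(\langle\varepsilon,y_l\rangle)_{l\le d}$ and the normal law $N(0,\Sigma)$ differ by at most $C\beta/\sigma$.*

Call a face *smooth* if all partial derivatives of all the $G_i$, of every order, are everywhere at most $n$ in absolute value.

**Lemma 2.** *Each face is smooth with probability at least $1-e^{-n^2/9}$.*

**Proof.** Every derivative of $G_i$ has the form $\pm\langle\varepsilon_i^F,\bigotimes_jx_j\rangle$ with unit vectors $x_j\in\mathbb R^2$. Let $M$ be the largest absolute value of this expression. Let $M_0$ be the largest when the $x_j$ are restricted to $7n$ equally spaced points of the circle. Every unit vector is within $1/(2n)$ of such a point, so replacing the factors one at a time gives $M\le M_0+M/2$. By Hoeffding's inequality, $\mathbf P[M_0>n/2]\le2(7n)^ne^{-n^2/8}$. Sum over $i$. $\square$

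## 3. Mixed equilibria in a Bayesian setting

Our main result is the following.

**Theorem 3.** *Under the distribution $\mathbf P$,*
$$\mathbf E[\mathrm{CC}(\mathrm{MIXED})]=2^{(2+o(1))n/\log n}.$$
*Moreover, for every fixed $c<2$, a deterministic or stochastic procedure that transmits at most $2^{cn/\log n}$ bits ends in a Nash equilibrium with probability $2^{-\Omega(n)}$.*

A bound on the size of monochromatic rectangles, as in the pure case, cannot prove this. In a face with two insiders, the point where both play $1/2$ is an equilibrium with probability $\frac14(11/16)^{n-2}$. There are $2^{n-3}$ such faces with disjoint blocks (see Section 6). So almost every game lies in a monochromatic rectangle of probability $2^{-O(n)}$.

We therefore need two separate arguments. Section 4 shows that equilibria with few insiders are hard to locate, and Section 5 shows that equilibria with many insiders are hard to specify. The proof of Theorem 3 is completed in Section 6.

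## 4. Few randomizing players

Fix $0\le c<2$ and put $\lambda(c)=\min\{1-c/2,\ \log(4/3)\}$. Call a face *small* if it has at most $cn/\log n$ insiders.

**Theorem 4.** *A procedure that transmits at most $T\ge1$ bits ends in a Nash equilibrium lying in a small face with probability at most $T\,2^{-(\lambda(c)-o(1))n}$.*

We first show that a small face is unlikely to contain an equilibrium, even after a little has been learned about every outsider.

**Lemma 5.** *For every $\zeta>0$ there is $\gamma>0$ with the following property for large $n$. Let $F$ be a small face. Let $\mathbf Q$ be a distribution under which the players are independent, and the blocks of all outsiders but at most one are within total variation distance $\gamma$ of uniform. Then*
$$\mathbf Q[F\text{ contains an equilibrium}]\le2^{-(\lambda(c)-\zeta)n}.$$

**Proof.** Let $k=|K|$. Choose $\alpha>0$ small in terms of $\zeta$, and then $t>0$ small in terms of $\alpha$, with $t^{2\alpha}\le2^{-10}$. Put $\gamma=t^2$. We will use twice the following estimate.

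$(*)$ Of at most $n$ independent events, each of probability at most $t^2$, at least $\alpha n$ occur with probability at most $2^nt^{2\alpha n}\le2^{-9n}$.

First, couple each outsider's block optimally with a uniform block, independently over the outsiders. By $(*)$, with probability at least $1-2^{-9n}$ no more than $\alpha n+1$ blocks change. It therefore suffices to bound the $\mathbf P$-probability of the following event $E$: at some $\theta$, all but at most $\alpha n+1$ outsiders have $G_i(\theta)\ge0$.

Second, we pass to finitely many points. The grid of mesh $n^{-2}$ in $[0,\pi/2]^K$ has at most $(2n^2)^k\le2^{5n}$ points. If $F$ is smooth, rounding $\theta$ to the grid changes each $G_i$ by at most $k/n\le t$.

Let $\mathcal N$ be a maximal $t^2$-separated subset of $[0,\pi/2]^K$. Assign to each grid point $\phi$ a point $\phi^\circ\in\mathcal N$ within distance $t^2$. Chebyshev's inequality gives $\mathbf P[|G_i(\phi)-G_i(\phi^\circ)|>t]\le t^2$. By $(*)$, with probability at least $1-2^{-4n}$, at every $\phi$ this deviation occurs for fewer than $\alpha n$ outsiders. Hence, outside an event of probability at most $2^{-3n}$, the event $E$ implies that
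$$\text{at some }\psi\in\mathcal N,\text{ all but at most }3\alpha n\text{ outsiders have }G_i(\psi)\ge-2t.\tag{3}$$

Third, we count. All outsiders have the same vector $w(\psi)$, and by symmetry
$$q(\psi):=\mathbf P[G_i(\psi)\ge-2t]=\tfrac12+\tfrac12\mathbf P[|G_i(\psi)|\le2t].$$
There are two kinds of points.

- Suppose all coordinates of $w(\psi)$ are at most $2t$. Then $q(\psi)\le\frac12+Ct$ by Theorem 1. Comparing volumes, the number of such points is at most $|\mathcal N|\le(1+\pi\sqrt k/t^2)^k\le2^{cn/2+o(n)}$.
- Suppose some coordinate exceeds $2t$. Given the other signs, at most one value of the corresponding sign yields $|G_i(\psi)|\le2t$, so $q(\psi)\le\frac34$. Applying (2) with $\theta'$ a corner of the cube shows that $\psi$ is within $R=\sqrt{2\ln(1/(2t))}$ of a corner. So there are at most $2^k(1+2R/t^2)^k=2^{o(n)}$ such points.

With $H$ the binary entropy function, a given $\psi$ satisfies (3) with probability at most $2^{H(3\alpha)n}q(\psi)^{n-k-3\alpha n}$. Since $q(\psi)\ge\frac12$, the probability of (3) is at most
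$$2^{(H(3\alpha)+3\alpha+o(1))n}\Big(2^{cn/2}\big(\tfrac12+Ct\big)^n+\big(\tfrac34\big)^n\Big).$$
For $\alpha$ and $t$ small enough, this gives the lemma. $\square$

It remains to show that a short procedure learns much about only a few faces.

**Proof of Theorem 4.** Add $2n$ bits so that each leaf names a face. Fix $\zeta$, take $\gamma$ from Lemma 5, and put $\eta=2^{-(\lambda(c)-\zeta)n}$.

Say that a node $v$ is *informed about* $F$ if, under $\mathbf P_v$, the block of some outsider of $F$ is at distance more than $\gamma$ from uniform. Let $S_F$ be the event that the path of the procedure meets such a node.

The root is not informed about any face, and each bit affects one player only. So Lemma 5 applies to $\mathbf P_v$ when $v$ is the *first* node on the path that is informed about a small face $F$. Thus
$$\mathbf P[S_F\text{ occurs and }F\text{ contains an equilibrium}]\le\eta\,\mathbf P[S_F].$$
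The lemma also applies at a leaf that names $F$ and is not informed about it. The probability in the theorem is therefore at most
$$\eta\Big(1+\sum_{F\text{ small}}\mathbf P[S_F]\Big).\tag{4}$$

Let $D_{i,F}(v)$ be the relative entropy of the law of $\varepsilon_i^F$ under $\mathbf P_v$ with respect to the uniform law. By convexity, it is a nonnegative submartingale along the path. By Pinsker's inequality, it is at least $2\gamma^2$ whenever the total variation distance exceeds $\gamma$. With $\ell$ denoting the leaf reached, Doob's maximal inequality gives
$$\mathbf P[S_F]\le\frac1{2\gamma^2}\sum_{i\notin K}\mathbf E[D_{i,F}(\ell)].$$

Fix $K$ and $i\notin K$. For each value of $b_i$, the blocks $\varepsilon_i^{(K,b)}$ partition the gains of player $i$. Subadditivity of entropy therefore gives
$$\sum_bD_{i,(K,b)}(\ell)\le2\log\frac1{\mathbf P[U_i^\ell]}.$$
The sum of the right-hand side over all $i$ is $2\log(1/\mathbf P[\ell])$, whose expectation is at most $2(T+2n)$. There are $2^{o(n)}$ sets $K$ of size at most $cn/\log n$, so (4) is at most $\eta T2^{o(n)}$. Since $\zeta$ was arbitrary, the theorem follows. $\square$

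The case $c=0$ complements Theorem 7 of Hart and Mansour (2010): pure equilibria are also exponentially hard to find when they exist.

## 5. Many randomizing players

Put $r=\lceil3\sqrt{n\log n}\,\rceil$.

**Theorem 6.** *Let $5r\le k_0\le n$. A procedure that transmits at most $2^{k_0-4r-2}$ bits ends in a Nash equilibrium with at least $k_0$ insiders with probability at most $2^{1-n}$.*

What must be excluded is an equilibrium with special arithmetic structure, such as small denominators, at which many payoff functions make an insider indifferent.

Consider a face with insiders $1,\dots,k$, where $k\ge5r$, and put $z_j=p_j/(1-p_j)$. The indifference conditions become
$$f_i(z):=\sum_{S\subset\{1,\dots,k\}\setminus\{i\}}\varepsilon_{i,S}\,z^S=0\qquad(i=1,\dots,k),$$
where $z^S=\prod_{j\in S}z_j$ and the $\varepsilon_{i,S}$ are independent signs.

A *variety* will mean a nonempty irreducible Zariski-closed subset of $\mathbb T=(\mathbb C\setminus\{0\})^k$. A *component* will mean an irreducible component of the common zero set of $f_1,\dots,f_k$ in $\mathbb T$. For a fixed variety $W$, let
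$$\rho_i(W)=\mathbf P[f_i\text{ vanishes on }W],\qquad\rho(W)=\max_i\rho_i(W).$$
Finally, let $\rho_0=2^{-2^{k-4r-1}}$.

**Proposition 7.** *With probability at least $1-6^{-n}$, every component is a single point $z$ with $\rho(\{z\})<\rho_0$.*

The idea is to replace $r$ of the equations by shorter ones, which are much more likely to vanish. If components with large $\rho$ were at all common, the modified system would have more solutions than Bézout's theorem permits.

### 5.1. Cutting out a variety

A sequence of polynomials $(q_1,\dots,q_m)$ *cuts out* $W$ if there are varieties $\mathbb T=V_0\supset V_1\supset\dots\supset V_m=W$ such that, for each $j$, the polynomial $q_j$ does not vanish identically on $V_{j-1}$ and $V_j$ is an irreducible component of $V_{j-1}\cap\{q_j=0\}$.

Each step raises the codimension by one. By Bézout's theorem, the degrees of the possible $V_j$ add up to at most $\deg V_{j-1}\cdot\deg q_j$ (apply Hartshorne, 1977, Theorem I.7.7, to the projective closures). Hence
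$$\text{a sequence of at most }k\text{ polynomials of degree at most }k\text{ cuts out at most }k^k\text{ varieties.}\tag{5}$$
For a sequence $I$ of distinct indices, write $f_I$ for the corresponding sequence of the $f_i$. There are at most $e\,k!\le k^k$ such sequences.

**Claim 8.** *Let $W$ be a component, and let $(q_1,\dots,q_s)$, with $s\ge0$, cut out a variety $V\supset W$. Then $(q_1,\dots,q_s,f_I)$ cuts out $W$ for some $I$ of length $\operatorname{codim}W-s$.*

**Proof.** If $V\ne W$, then some $f_i$ does not vanish on $V$, since $W$ is a maximal irreducible set of common zeros. Replace $V$ by an irreducible component of $V\cap\{f_i=0\}$ that contains $W$, and repeat. An index that has been used cannot be used again. $\square$

### 5.2. Short polynomials

For each $i$, fix a set $L_i\subset\{1,\dots,k\}\setminus\{i\}$ of size $k-1-3r$. Let $X=\sum_{S\subset L_i}\varepsilon_Sz^S$ with independent signs. A *short polynomial of type $i$* is $h=X-X'$, where $X'$ is an independent copy of $X$.

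Part (a) of the next lemma is a concentration inequality of the kind due to Kesten (1969), proved here by the method of Halász (1977). Part (b) adapts an observation of Odlyzko (1988).

**Lemma 9.** *Let $h$ be a short polynomial of type $i$.*

*(a) For every variety $W$, $\mathbf P[h\text{ vanishes on }W]\ge2^{r-1}\rho_i(W)$.*

*(b) For every variety $V$ of codimension less than $r$, $\mathbf P[h\text{ vanishes on }V]\le\rho_0/2$.*

**Proof.** (a) Regard all polynomials as functions on $W$. The multilinear monomials generate an additive group that is finitely generated, nonzero, and torsion-free. Its characters $\xi$ therefore form a compact connected torus, with Haar probability measure $\mu$.

Grouping terms by the variables outside $L_i$, write $f_i=\sum_Rz^RX_R$. This sum has $M=2^{3r}$ terms, and the $X_R$ are independent copies of $X$. Let $\varphi_R(\xi)=\mathbf E[\xi(z^RX_R)]$, which is real. Fourier inversion and Hölder's inequality give
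$$\rho_i(W)=\int\prod_R\varphi_R\,d\mu\le\prod_R\Big(\int\varphi_R^M\,d\mu\Big)^{1/M}.$$
Here $\int\varphi_R^M\,d\mu$ is the probability that $z^R$ times a sum of $M$ independent copies of $X$ vanishes on $W$. It does not depend on $R$, because $z^R$ has no zeros in $\mathbb T$. Writing $\chi=\varphi_\emptyset^2$ for the characteristic function of $h$, we obtain
$$\rho_i(W)\le\int\chi^{M/2}\,d\mu,\qquad\kappa:=\mathbf P[h\text{ vanishes on }W]=\int\chi\,d\mu.$$

The function $\sqrt{1-\chi(\xi)}=(\frac12\mathbf E|1-\xi(h)|^2)^{1/2}$ is subadditive in $\xi$. Let $\Lambda(s)$ be the set where it is at most $s$. Then the sum of $2^r$ copies of $\Lambda(2^{-r-1})$ lies in $\Lambda(1/2)$. Also $\mu(\Lambda(1/2))<1$, because $\varphi_\emptyset$ has the factor $\operatorname{Re}\xi(1)$, which vanishes somewhere.

Kneser's (1956) inequality states that $\mu(A+B)\ge\min\{1,\mu(A)+\mu(B)\}$ for nonempty compact subsets of a torus. Together with Markov's inequality, it yields
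$$2^r\mu(\Lambda(2^{-r-1}))\le\mu(\Lambda(1/2))\le\tfrac43\kappa.$$
Outside $\Lambda(2^{-r-1})$ we have $\chi\le1-2^{-2r-2}$, and so $\chi^{M/2}\le\chi\exp(-2^{r-4})$. Therefore
$$\rho_i(W)\le\big(\tfrac43\,2^{-r}+\exp(-2^{r-4})\big)\kappa\le2^{1-r}\kappa.$$

(b) Some $k-r+1$ coordinates are algebraically independent on $V$, and at least $k-4r$ of them belong to $L_i$. This gives $2^{k-4r}$ monomials of $h$ that are linearly independent on $V$. Given the other coefficients of $h$, at most one choice of these coefficients makes $h$ vanish on $V$. Each coefficient takes any given value with probability at most $1/2$. So the probability is at most $2^{-2^{k-4r}}=\rho_0^2\le\rho_0/2$. $\square$

### 5.3. Swapping equations

**Proof of Proposition 7.** Let $W$ range over the finitely many varieties that are components for some choice of signs. Let $B_W$ be the event that $W$ is a component. Two kinds of $W$ must be excluded.

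*Case 1: $\dim W\ge1$ and $\rho(W)<\rho_0$.* On $B_W$, Claim 8 with $s=0$ shows that some $f_I$ of length less than $k$ cuts out $W$. An unused polynomial, which is independent of $f_I$, also vanishes on $W$. Hence
$$\mathbf P[B_W]\le\rho_0\sum_I\mathbf P[f_I\text{ cuts out }W].$$
By (5), the sum over all these $W$ is at most $k^{2k}\rho_0$.

*Case 2: $\rho(W)\ge\rho_0$.* Fix $i$ and consider the varieties with $\rho(W)=\rho_i(W)$. Let $\mathbf h=(h_1,\dots,h_r)$ be independent short polynomials of type $i$, independent also of $f_1,\dots,f_k$. Let $A_W$ be the event that $\mathbf h$ cuts out some variety containing $W$. Put $\kappa=\mathbf P[h_1\text{ vanishes on }W]$, so that $\kappa\ge2^{r-1}\rho(W)\ge\rho_0$ by Lemma 9(a).

We claim that $\mathbf P[A_W]\ge(\kappa/2)^r$. Suppose that $h_1,\dots,h_{j-1}$ cut out a variety $V\supset W$, where $j\le r$. By Lemma 9(b), with probability at least $\kappa-\rho_0/2\ge\kappa/2$ the polynomial $h_j$ vanishes on $W$ but not on $V$. In that case some irreducible component of $V\cap\{h_j=0\}$ contains $W$. The claim follows by induction.

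The events $A_W$ and $B_W$ are independent. When both occur, Claim 8 gives an $I$ of length at most $k-r$ such that $(\mathbf h,f_I)$ cuts out $W$. At least $r$ of the $f_j$ are then unused, and they all vanish on $W$. Consequently,
$$(\kappa/2)^r\,\mathbf P[B_W]\le\rho(W)^r\sum_{|I|\le k-r}\mathbf P[(\mathbf h,f_I)\text{ cuts out }W].$$
Now use $\kappa/2\ge2^{r-2}\rho(W)$, sum over $W$ by (5), and sum over $i$. The total probability in this case is at most $k^{2k+1}2^{-r(r-2)}$.

Finally, $r(r-2)\ge8n\log n$ and $\rho_0\le2^{-2^{r-1}}$, so the two cases together have probability less than $6^{-n}$. $\square$

**Proof of Theorem 6.** Let $T=2^{k_0-4r-2}$. Call $p^{-i}$ *special* if a freshly drawn $u_i$ makes player $i$ indifferent against $p^{-i}$ with probability at least $2^{-2T}$. Call a game *typical* if, in every equilibrium $p$ with at least $k_0$ insiders, $p^{-i}$ is special for no insider $i$. Proposition 7, applied to at most $3^n$ faces, shows that the game is typical with probability at least $1-2^{-n}$.

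Add $2n$ bits so that each leaf names a face. Take a leaf that names a face with at least $k_0$ insiders, and let $i$ be one of them. At this leaf, the payoffs of the other players determine $p^{-i}$. If $p^{-i}$ is special, the procedure fails there on all typical games. Otherwise, $u_i$ makes $i$ indifferent with probability less than $2^{-2T}$.

So the typical games on which the procedure succeeds at this leaf have probability at most $2^{-2T}$. There are at most $2^{T+2n}$ leaves and $T\ge3n$, so the sum over leaves is at most $2^{-n}$. $\square$

## 6. Upper bounds

The upper bound rests on the following existence theorem, whose proof is in Appendix A.

**Theorem 10.** *Uniformly for $\sqrt n\le k\le n$, a given face with $k$ insiders contains a Nash equilibrium with probability at least*
$$\frac{1-o(1)}{1+2^n\big(C\log n/\sqrt k\big)^k}.$$

For $k\sim cn/\log n$, the second term of the denominator is $2^{(1-c/2+o(1))n}$, and it decreases as $k$ grows further. Together with Lemma 5 for $\mathbf Q=\mathbf P$, this gives a sharp threshold.

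**Corollary 11.** *Fix $\epsilon>0$. A given face contains a Nash equilibrium with probability $2^{-\Omega(n)}$ if it has at most $(2-\epsilon)n/\log n$ insiders, and with probability $1-o(1)$ if it has at least $(2+\epsilon)n/\log n$ insiders.*

Above the threshold, then, the pure actions of the outsiders can be fixed before anyone has looked at his payoffs.

**Partial broadcast.** The procedure $\Pi_k$ sets $K=\{1,\dots,k\}$ and goes through the vectors $b\in\{0,1\}^{n-k}$ with an even number of ones. For each $b$, all players broadcast their blocks for the face $(K,b)$. If the face contains an equilibrium, they output one, chosen by a fixed rule, and stop. If all these faces fail, they broadcast the whole game and output an equilibrium of it, again by a fixed rule.

A trial costs at most $n2^k$ bits. Two of the vectors $b$ differ in at least two coordinates, so different trials involve disjoint sets of gains and are independent.

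**Proof of Theorem 3.** Let $c>2$ and $k=\lceil cn/\log n\rceil$. Each trial of $\Pi_k$ succeeds with probability at least $1/2$. The expected number of bits is therefore at most
$$2n2^k+2^{-2^{n-k-1}}n2^n=2^{(c+o(1))n/\log n}.$$

Conversely, let $0\le c<c'<2$, and consider a procedure that transmits at most $2^{cn/\log n}$ bits. By Theorem 4, it reaches an equilibrium with at most $c'n/\log n$ insiders with probability $2^{-\Omega(n)}$. Since $r=o(n/\log n)$, Theorem 6 shows that it reaches one with more insiders with probability at most $2^{1-n}$. This is the second assertion.

Applying this assertion to a truncated procedure shows that every mixed Nash equilibrium procedure exceeds $2^{cn/\log n}$ bits with probability $1-o(1)$. Letting $c\to2$ from both sides completes the proof. $\square$

The procedures $\Pi_k$ have the optimal exponent also on both sides of the threshold.

- For $k\ge(2+\epsilon)n/\log n$, a single trial succeeds with probability $1-o(1)$. By Theorem 6, reaching an equilibrium with $k$ insiders with probability at least $1/2$ thus costs $2^{(1+o(1))k}$ bits.
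- For $k=\lfloor cn/\log n\rfloor$ with $0<c<2$, Theorem 10 shows that $2^{(1-c/2+o(1))n}$ bits suffice with probability $1-o(1)$. This matches Theorem 4 when $c\ge2\log(3/2)\approx1.17$. We have not determined the optimal exponent for smaller $c$.

## 7. Extensions

### 7.1. Time and payoff queries

If every player sends one bit per period, the numbers of bits and of periods differ by a factor of at most $n$. The expected number of periods needed is therefore also $2^{(2+o(1))n/\log n}$. The same holds for the number of queries to payoffs at pure joint actions: $\Pi_k$ only reads such payoffs, and any query can be answered with $n$ bits.

### 7.2. Other distributions

Theorem 3 holds, with the same constant $2$, whenever the gains are independent with a common symmetric law of finite support whose largest atom is $\omega<1$. This covers independent payoffs from any fixed nondegenerate finite distribution, since what a player knows beyond his gains amounts to private coins.

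Scale the gains to variance $1$. Theorem 1, Lemma 2, and the cost of a broadcast change only in their constants. In Lemma 5, the Paley–Zygmund inequality replaces $3/4$ by another constant less than $1$. In Section 4, distances and relative entropies are taken with respect to the prior. In Section 5, put $\rho_0=\omega^{2^{k-4r-1}}$ and scale $T$ by $\log(1/\omega)$. In Lemma 9(a), use $\Lambda(s)$ and $\Lambda(s2^{-r})$, for a fixed $s>0$ with $1-s^2>\omega$. Since $\kappa\le\omega$, we have $\mu(\Lambda(s))\le\kappa/(1-s^2)<1$, and the factor $2^{r-1}$ becomes $\Omega(2^r)$.

### 7.3. Exactness

Theorem 6 uses the requirement, taken from Hart and Mansour (2010), that the players stop after finitely many bits and output exact probabilities. It says nothing about approximate equilibria, about dynamics that converge to an equilibrium in the limit, or about procedures whose messages are real numbers.

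## Appendix A. Equilibria in a given face

We prove Theorem 10 in three steps. A point that almost satisfies (1) and has a well-conditioned Jacobian lies near an equilibrium. The Jacobian is usually well conditioned at such points. Finally, such points exist by a second-moment argument.

A quantity is *negligible* if it is uniformly smaller than every fixed power of $1/n$. Put
$$B=[\pi/6,\pi/3]^K,\qquad\delta=n^{-16},\qquad\tau=n^{-2}.$$
For $\theta\in B$, the coordinates of $w_i(\theta)$, and of any unit linear combination of the $\partial_jw_i(\theta)$, are at most $\sqrt k(\sqrt3/2)^{k-1}$ in absolute value. This is negligible. So is the error in Theorem 1, as long as $\sigma$ is at least a fixed power of $1/n$.

Let $E(\theta)$ be the event that $|G_i(\theta)|\le\delta$ for all insiders and $G_i(\theta)\ge\tau$ for all outsiders. With $N$ standard normal, Theorem 1 and the independence of the players give, uniformly on $B$,
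$$\mathbf P[E(\theta)]=(1+o(1))m,\qquad m:=\mathbf P[|N|\le\delta]^k\,\mathbf P[N\ge\tau]^{n-k}\ge(\delta/2)^k2^{-n-1}.\tag{A.1}$$
Let $J(\theta)=(\partial_jG_i(\theta))_{i,j\in K}$, and note that its diagonal is zero. Call $\theta\in B$ *good* if $E(\theta)$ occurs and $J(\theta)$ is invertible with $\|J(\theta)^{-1}\|\le n^6$.

**Lemma 12.** *A smooth face with a good point contains a Nash equilibrium.*

**Proof.** Let $\theta$ be good, and consider
$$\Phi(x)=x-J(\theta)^{-1}(G_i(x))_{i\in K}$$
on the closed ball of radius $n^{-9}$ around $\theta$. Smoothness gives $\|J(x)-J(\theta)\|\le n^{5/2}n^{-9}$ there, so $\Phi$ has Lipschitz constant at most $n^{-1/2}\le1/2$. Also $|\Phi(\theta)-\theta|\le n^{13/2}\delta\le n^{-9}/2$. Hence $\Phi$ has a fixed point $x$ in the ball, and all insiders are indifferent at $x$. Every outsider has $G_i(x)\ge\tau-n^{3/2}n^{-9}>0$. Since $x\in(0,\pi/2)^K$, condition (1) holds. $\square$

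**Lemma 13.** *Uniformly for $\theta\in B$, $\mathbf P[\theta\text{ is good}\mid E(\theta)]=1-o(1)$.*

**Proof.** Given $E(\theta)$, the rows $J_i$ of $J=J(\theta)$ are still independent. For a unit vector $y$ with $y_i=0$, the pair $(G_i(\theta),\langle J_i,y\rangle)$ has identity covariance under $\mathbf P$. By Theorem 1, the conditional probability that $\langle J_i,y\rangle$ lies in any given interval is standard normal up to a negligible error.

Number the insiders cyclically. It follows that, with conditional probability $1-o(1)$,
$$|J_{ij}|\le\sqrt n\ \text{ for all }i,j,\qquad|J_{i+1,i}|\ge n^{-2}\ \text{ for all }i.\tag{A.2}$$

Fix $i$. Let $\nu$ be a unit vector orthogonal to all rows other than $J_i$, chosen as a function of those rows. Let $\nu'$ be $\nu$ with its $i$th coordinate set to zero. Under (A.2), the equation $\langle J_{i+1},\nu\rangle=0$ gives $n^{-2}|\nu_i|\le n|\nu'|$, and so $|\nu'|\ge n^{-3}/2$.

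Since $J_{ii}=0$, we have $\langle J_i,\nu\rangle=\langle J_i,\nu'\rangle$. Given the other rows, this is less than $n^{-2}|\nu'|$ in absolute value with probability $O(n^{-2})$. Summing over $i$, we find that with probability $1-o(1)$ every row is at distance at least $n^{-5}/2$ from the span of the others. The columns of $J^{-1}$ then have length at most $2n^5$, so $\|J^{-1}\|\le n^6$. $\square$

**Lemma 14.** *Let $\theta\ne\theta'$ lie in $B$, and put $d=|\theta-\theta'|$ and $\bar d=\min\{d,1\}$. Then*
$$\mathbf P[E(\theta)\cap E(\theta')]\le\begin{cases}(1+o(1))\,m^2,&\text{if }d\ge\log n,\\[2pt] m\,(C\delta/\bar d)^{k-1},&\text{for every }d.\end{cases}$$

**Proof.** Suppose $d\ge\log n$. By (2), the correlation between $G_i(\theta)$ and $G_i(\theta')$ is at most $\exp(-(d^2-1)/2)$, which is negligible. By Theorem 1, the probability that player $i$ satisfies both of his conditions is then the square of the corresponding normal probability, up to a negligible error. That square is at least $\delta^2/4$, so the relative error is negligible too. Multiplying over the players gives the first bound.

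For the second bound, note that all insiders but at most one have $\sum_{j\ne i}(\theta_j-\theta_j')^2\ge d^2/2$. For such an insider, (2) shows that the covariance matrix of $(G_i(\theta),G_i(\theta'))$ has smaller eigenvalue at least $1-e^{-d^2/4}\ge\bar d^2/5$. Its larger eigenvalue is at least $1$. We claim that
$$\mathbf P\big[|G_i(\theta)|\le\delta,\ |G_i(\theta')|\le\delta\big]\le C\delta^2/\bar d.$$
If $\bar d\le\delta$, the condition at $\theta$ alone gives this. If $\bar d>\delta$, it follows from Theorem 1, because the normal density is at most $C/\bar d$.

Use this estimate for $k-1$ insiders, and keep only the condition at $\theta$ for all other players. $\square$

**Proof of Theorem 10.** Let $Z$ be the volume of the set of good points, and put $m_B=m\operatorname{vol}(B)$. By (A.1) and Lemma 13,
$$\mathbf E[Z]=(1+o(1))m_B,\qquad m_B\ge(\delta/4)^k2^{-n-1}.$$

The unit ball of $\mathbb R^k$ has volume $v_k\le(C/\sqrt k)^k$, and polar coordinates give
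$$\int_{|x|<\log n}\min\{|x|,1\}^{-(k-1)}\,dx\le v_k\big(k+(\log n)^k\big).$$
Integrating Lemma 14 over $B\times B$ therefore yields
$$\mathbf E[Z^2]\le(1+o(1))m_B^2+m_B\,\delta^{k-1}\big(C\log n/\sqrt k\big)^k.$$
Since $1/\delta\le2^k$, the Cauchy–Schwarz inequality gives
$$\mathbf P[Z>0]\ge\frac{\mathbf E[Z]^2}{\mathbf E[Z^2]}\ge\frac{1-o(1)}{1+2^n(C\log n/\sqrt k)^k}.$$
The right-hand side is at least $2^{-n-1}$. Discarding the event that the face is not smooth thus changes it only by a factor $1-o(1)$, by Lemma 2. Lemma 12 completes the proof. $\square$

## References

Amiet, B., Collevecchio, A., Scarsini, M., Zhong, Z., 2021. Pure Nash equilibria and best-response dynamics in random games. Math. Operations Res. 46, 1552–1572.

Babichenko, Y., Rubinstein, A., 2022. Communication complexity of approximate Nash equilibria. Games Econ. Behav. 134, 376–398.

Bar-Yossef, Z., Jayram, T.S., Kumar, R., Sivakumar, D., 2004. An information statistics approach to data stream and communication complexity. J. Comput. System Sci. 68, 702–732.

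Bárány, I., Vempala, S., Vetta, A., 2007. Nash equilibria in random games. Random Structures Algorithms 31, 391–405.

Bentkus, V., 2005. A Lyapunov-type bound in $\mathbb R^d$. Theory Probab. Appl. 49, 311–323.

Collevecchio, A., Lugosi, G., Vetta, A., Zhang, R.-R., 2025. Finding a Nash equilibrium of a random win-lose game in expected polynomial time. arXiv:2510.12846.

Göös, M., Rubinstein, A., 2018. Near-optimal communication lower bounds for approximate Nash equilibria. arXiv:1805.06387.

Halász, G., 1977. Estimates for the concentration function of combinatorial number theory and probability. Period. Math. Hungar. 8, 197–211.

Hart, S., Mansour, Y., 2010. How long to equilibrium? The communication complexity of uncoupled equilibrium procedures. Games Econ. Behav. 69, 107–126.

Hartshorne, R., 1977. Algebraic Geometry. Springer.

Kahn, J., Komlós, J., Szemerédi, E., 1995. On the probability that a random $\pm1$-matrix is singular. J. Amer. Math. Soc. 8, 223–240.

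Kesten, H., 1969. A sharper form of the Doeblin–Lévy–Kolmogorov–Rogozin inequality for concentration functions. Math. Scand. 25, 133–144.

Kneser, M., 1956. Summenmengen in lokalkompakten abelschen Gruppen. Math. Z. 66, 88–110.

Kozma, G., Zeitouni, O., 2013. On common roots of random Bernoulli polynomials. Int. Math. Res. Not.; arXiv:1109.2316.

McLennan, A., 2005. The expected number of Nash equilibria of a normal form game. Econometrica 73, 141–174.

Odlyzko, A.M., 1988. On subspaces spanned by random selections of $\pm1$ vectors. J. Combin. Theory Ser. A 47, 124–133.

Subag, E., 2023. Concentration for the zero set of large random polynomial systems. arXiv:2303.11924.

Tao, T., Vu, V., 2006. On random $\pm1$ matrices: Singularity and determinant. Random Structures Algorithms 28, 1–23.

Wang, S., Yang, G., Zhang, J., 2023. Communication complexity of set-intersection problems and its applications. ECCC Report TR23-164.

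Wschebor, M., 2005. On the Kostlan–Shub–Smale model for random polynomial systems. Variance of the number of roots. J. Complexity 21, 773–789.
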